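# Accuracy of sensitivities of multistage linear stochastic programs over long horizons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a nearly optimal solution of a Multistage Stochastic Linear Program (MSLP) determines the derivatives of the optimal value. These derivatives are computed by averaging Lagrange multipliers after stopping an SDDP type method at a prescribed relative gap. The absolute gap then grows with the number $T$ of stages, and it is not clear that it certifies anything about the derivatives.

We first consider the optimal value as a function of the $T$ means of the random right-hand sides. For bounded states and multipliers, and noise of finite Fisher information, we show that its gradient is Lipschitz with constant $O(\ln T)$, and that this order is attained. Neither strong convexity nor mixing is assumed. The upper bound extends to the coefficients of a multiplicative autoregressive process.

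We then obtain error bounds that do not depend on the horizon. If the gap per stage is $\delta$, the sensitivities given by a dual policy, such as that of Dual SDDP, have mean square error $O(\delta\ln(1/\delta))$. This rate is optimal. The multipliers of Primal SDDP, which need not form a nearly optimal dual policy, give $O(\delta\ln^3(1/\delta))$.

**Key words.** Stochastic optimization, sensitivity analysis, Lagrange multipliers, SDDP, Dual SDDP, error bounds.

## 1. Introduction

Multistage stochastic programs are often solved as much for their Lagrange multipliers as for their decisions. The multipliers are marginal prices, and their expectations give derivatives of the optimal value. Bonnans, Cen and Christel [2] and Terça and Wozabal [9] compute such derivatives with Stochastic Dual Dynamic Programming (SDDP) [6]. The second of these papers shows that the resulting formulas are valid almost everywhere. Guigues, Shapiro and Cheng [4] obtain the multipliers in two ways: from the subproblems of Primal SDDP, and from an SDDP method applied to the dual (see also [5]).

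These formulas hold at exact solutions. In the experiments of [4, Section 5.2], however, the noise is discretized and the method is stopped at a relative gap of one percent. The computed derivatives still agree closely with finite differences. We ask whether this is guaranteed: *does a small gap per stage certify the sensitivities, however long the horizon?*

The answer depends on the curvature of the optimal value function. For two stages, Lipschitz gradients of expected recourse functions are classical [10]. The standard smoothing estimate for Lipschitz functions [3], applied to a sum of $T$ stage costs, has order $\sqrt T$. At a fixed gap per stage it gives no information for large $T$. Perturbation bounds uniform in the horizon are known for quadratic costs under stabilizability and detectability [8], but they rely on curvature that a linear program lacks. For Markov decision processes, the oscillation of the value function can replace mixing times in sample complexity bounds [11]. We show that for convex problems this oscillation also controls second derivatives with respect to the parameters. We know of no earlier bound for MSLPs that improves on the order $\sqrt T$.

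The contributions are the following.

**Curvature of the optimal value.** The gradient of the optimal value with respect to the means of the noise is Lipschitz, with an explicit constant of order $\ln T$ that does not involve the dimensions (Theorem 3.1). The logarithm cannot be removed (Theorem 3.2).

**Autoregressive right-hand sides.** The same order holds for the parameters of the multiplicative autoregressive process of [4], when that process is stable in mean square (Theorem 3.3).

**Error bounds for Dual SDDP.** We determine the worst-case order, over all horizons, of the error in the sensitivities as a function of the gap per stage (Theorem 4.1). The bound includes the discretization error.

**Error bounds for Primal SDDP.** Multipliers read from primal subproblems can be far from dual optimal, even at convergence. Their means nevertheless satisfy the same bound up to logarithmic factors (Theorem 4.3).

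Section 2 describes the model and two auxiliary lemmas. Section 3 treats curvature and Section 4 treats the two algorithms. All proofs are given in the Appendix.

## 2. Multistage linear stochastic programs with bounded multipliers

### 2.1. Primal and dual problems

We write $|\cdot|$ for the Euclidean norm, and call a function $\Lambda$-*smooth* if its gradient is $\Lambda$-Lipschitz. Our starting point is the problem

$$
\min\ \mathbb E\sum_{t=1}^T c_t^\top x_t\quad\text{s.t.}\quad B_tx_{t-1}+A_tx_t=b_t+G_tz_t,\quad x_t\in X_t .\tag{2.1}
$$

Here the $X_t$ are nonempty polytopes, $X_0=\{x_0\}=\{0\}$, and only the vectors $z_t\in\mathbb R^d$ are random. They are driven by independent noises $\xi_1,\dots,\xi_T$ and depend on a parameter $\theta=(\theta_1,\dots,\theta_T)$. Policies are adapted to the noises, and $\mathbb E_t$ denotes expectation given the first $t$ of them. A deterministic first stage corresponds to $G_1=0$.

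As is done in Dual SDDP, we confine the multiplier of stage $t$ to a nonempty polytope $\Pi_t$. In the primal problem this replaces the equality constraint by a penalty:

$$
f_t(x,x',z)=c_t^\top x'+\max_{\pi\in\Pi_t}\pi^\top(b_t+G_tz-B_tx-A_tx'),
$$

$$
\vartheta(\theta)=\min_{x_t\in X_t}\ \mathbb E\sum_{t=1}^T f_t(x_{t-1},x_t,z_t).\tag{2.2}
$$

Problem (2.2) is again an MSLP, and all our results concern it. It has the same value as (2.1) whenever (2.1) has Lagrange multipliers in the sets $\Pi_t$.

A *dual policy* is an adapted process $\pi_t\in\Pi_t$. Its value is

$$
D(\pi,\theta)=\min_{x_t\in X_t}\mathbb E\sum_{t=1}^T\big[c_t^\top x_t+\pi_t^\top(b_t+G_tz_t-B_tx_{t-1}-A_tx_t)\big]\le\vartheta(\theta).\tag{2.3}
$$

For boxes $X_t=[0,\gamma_t]$, and with $\pi_{T+1}=0$, this equals

$$
\mathbb E\sum_{t=1}^T\Big[\pi_t^\top(b_t+G_tz_t)-\gamma_t^\top\big(A_t^\top\pi_t+\mathbb E_t[B_{t+1}^\top\pi_{t+1}]-c_t\big)_+\Big],
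$$

which is the objective of Dual SDDP with penalizations $\gamma_t$ [4]. Dual policies are therefore allowed to violate the dual constraints.

The data enter our bounds through two constants:

$$
L=\max_t\max_{\pi\in\Pi_t}|G_t^\top\pi|,\qquad 
\Omega=\max_t\ \max_{\pi\in\Pi_t,\ x,x'\in X_{t-1}}\pi^\top B_t(x-x').
$$

In a storage model, $\Omega$ is of the order of the largest unit penalty times the total capacity. It does not grow with $T$.

### 2.2. Dynamic Programming equations

Except where the autoregressive process is considered, we assume the following.

**(A1)** We have $z_t=\xi_t+\theta_t$ with $\theta_t\in\mathbb R^d$. Each $\xi_t$ is integrable and has a density $p_t\in W^{1,1}(\mathbb R^d)$. Its score $S_t=-\nabla p_t(\xi_t)/p_t(\xi_t)$ satisfies $\mathbb E(a^\top S_t)^2\le \mathcal I|a|^2$ for all $a$.

Nondegenerate normal and log-normal distributions satisfy (A1). For normal noise with covariance $\sigma^2\mathrm{Id}$ we have $\mathcal I=\sigma^{-2}$.

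The cost-to-go functions are given by $\mathcal Q_{T+1}=0$ and

$$
Q_t(x,z,\theta)=\min_{x'\in X_t}\{f_t(x,x',z)+\mathcal Q_{t+1}(x',\theta)\},\qquad 
\mathcal Q_t(x,\theta)=\mathbb E\,Q_t(x,\xi_t+\theta_t,\theta).\tag{2.4}
$$

Thus $\vartheta=\mathcal Q_1(x_0,\cdot)$. The functions in (2.4) are jointly convex, $\mathcal Q_t$ involves only $\theta_t,\dots,\theta_T$, and $Q_t$ is $L$-Lipschitz in $z$. Changing the first argument of $f_t$ changes its value by at most $\Omega$, so

$$
|\mathcal Q_t(x,\theta)-\mathcal Q_t(x',\theta)|\le\Omega\qquad\text{for all }x,x'\in X_{t-1}\text{ and all }\theta.\tag{2.5}
$$

### 2.3. Auxiliary estimates

The first lemma collects standard facts.

**Lemma 2.1.**

(i) *Under (A1), if $h$ is $\kappa$-Lipschitz, then $H(w)=\mathbb E\,h(\xi_t+w)$ is $\kappa\sqrt{\mathcal I}$-smooth. If $h$ is also bounded, then $|\nabla H(0)|^2\le\mathcal I\operatorname{Var}h(\xi_t)$.*

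(ii) *Let $g$ be a subgradient at $\theta$ of a convex function $f$, and let $F$ be $\Lambda$-smooth. If $f\le F+a$ everywhere and $f(\theta)\ge F(\theta)-b$, then $|g-\nabla F(\theta)|^2\le2\Lambda(a+b)$.*

The second lemma is the source of the logarithm.

**Lemma 2.2.** *Let $H_{ts}$, $1\le s<t\le T$, be matrices whose Frobenius norms satisfy $\sum_{s\le k<t}\|H_{ts}\|_F^2\le\beta^2$ for every $k$. Then for all $v=(v_1,\dots,v_T)$,*

$$
\sum_{s<t}v_t^\top H_{ts}v_s\le\beta\sqrt{2\ln T}\,|v|^2 .
$$

## 3. Second order sensitivity analysis

### 3.1. Stagewise independent case

Define

$$
\Lambda(T)=2L\sqrt{\mathcal I}+16\,\mathcal I\,\Omega\ln T .
$$

**Theorem 3.1.** *Under (A1), the function $\vartheta$ and all functions $\mathcal Q_t(x,\cdot)$, $x\in X_{t-1}$, are $\Lambda(T)$-smooth. This remains true if a continuous convex function of $x_T$ is added to the objective.*

In particular, if all means are shifted by the same vector $h$, the linearization of $\vartheta$ has error at most $\Lambda(T)|h|^2/2$ per stage.

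The proof bounds the best smoothness constant $\Lambda^*$ in terms of itself. By (2.5), the functions $\mathcal Q_t(x,\cdot)$ for different states are uniformly close. Their gradients therefore differ by at most $2\sqrt{\Lambda^*\Omega}$. This limits the correlation between past noise and all future multipliers, and these correlations in turn bound $\Lambda^*$.

Some restriction on the states is necessary. With standard normal noise, an unlimited storage with a terminal penalty has value $\mathbb E|\sum_t(\xi_t+\theta_t)|$. Its Hessian at $0$ has norm $\sqrt{2T/\pi}$. With bounded states, the order $\ln T$ is exact.

**Theorem 3.2.** *There is an absolute constant $c>0$ with the following property. For every large $T$ there is a problem (2.2) with scalar standard normal noise, $L\le1$, $\Omega\le1$ and $\nabla\vartheta(0)=0$, and there is a dual policy $\pi$, such that at $\theta=(1/T,\dots,1/T)$,*

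$$
\vartheta(\theta)\ge D(\pi,\theta)\ge\vartheta(0)+c\,|\theta|^2\ln T .
$$

The example has about $\log_2T$ state variables, one for each time scale. We do not know whether the logarithm is needed in fixed dimension.

### 3.2. Application to the multiplicative autoregressive process

The demand model of [4], with coefficients allowed to depend on the stage, is

$$
z_t=\xi_t(\phi_tz_{t-1}+\mu_t),\qquad\theta_t=(\phi_t,\mu_t).\tag{3.1}
$$

Here $d=1$, $z_0\ge0$ is given, and the $\xi_t$ are log-normal with mean $1$ and variance $\sigma^2>0$.

**(A2)** The numbers $\phi,\mu,\bar r$ satisfy $0<\bar r<\min(\phi,\mu)$ and $(\phi+\bar r)^2(1+\sigma^2)<1$.

For $\phi,\mu>0$, such an $\bar r$ exists exactly when $\phi^2(1+\sigma^2)<1$. This is the variance condition of [4, Section 3.2.1]. Let $\Theta_r$ be the set of $\theta$ with $|\theta_t-(\phi,\mu)|<r$ for all $t$.

**Theorem 3.3.** *Consider problem (2.2) with the process (3.1), under (A2). Then $\vartheta$ is $(C\ln T)$-smooth on $\Theta_{\bar r/2}$ for all $T\ge2$. The constant $C$ depends only on $\phi,\mu,\sigma,\bar r,z_0,L,\Omega$.*

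## 4. Error bounds for SDDP

Let $T\ge2$. Under (A1) we may take $\theta=0$ as the nominal parameter. SDDP is run with independent integrable noises $\hat\xi_t$, usually of finite support, in place of the $\xi_t$. We write $\hat\vartheta$ and $\hat D$ for the corresponding functions (2.2) and (2.3), and set

$$
\eta=L\sum_{t=1}^T W_1(\xi_t,\hat\xi_t),
$$

where $W_1$ is the Wasserstein distance between the laws. The case $\hat\xi_t=\xi_t$ is allowed. Since $Q_t$ is $L$-Lipschitz in $z$, backward induction in (2.4) gives

$$
|\hat\vartheta(\theta)-\vartheta(\theta)|\le\eta\qquad\text{for all }\theta.\tag{4.1}
$$

Each method produces multipliers $\pi_t$ and has a gap $\varepsilon$, specified below. The estimate of $\nabla\vartheta(0)$ is the vector $g$ with blocks $g_t=\mathbb E[G_t^\top\pi_t]$. We treat these expectations as exact. Put

$$
\delta=\frac{\varepsilon+2\eta}{T},\qquad K=\min\{T,\lceil2+\Omega/\delta\rceil\},\tag{4.2}
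$$

with $K=T$ if $\delta=0$. Thus $\delta$ is the gap per stage, discretization included.

### 4.1. Dual SDDP

For a dual policy $\pi$ of the discretized problem, let $\varepsilon=\hat\vartheta(0)-\hat D(\pi,0)$. This is at most the difference between any upper bound on $\hat\vartheta(0)$ and the expected penalized objective of $\pi$.

**Theorem 4.1.** *Under (A1), every dual policy satisfies*

$$
\frac1T\sum_{t=1}^T|g_t-\nabla_{\theta_t}\vartheta(0)|^2\le20\,\Lambda(K)\,\delta .\tag{4.3}
$$

*Conversely, there are problems with $\mathcal I=1$, $L\le1$, $\Omega\le1$ and $\eta=0$, and dual policies with arbitrarily small $\delta>0$, for which the left side is at least $c'\delta\ln(1/\delta)$. Here $c'>0$ is absolute.*

The right side of (4.3) is $O(\delta\ln(1/\delta))$ as $\delta\to0$, uniformly in $T$. The derivative with respect to a shift common to all stages is the sum of the blocks. Its error, divided by $T$, is therefore at most $\sqrt{20\Lambda(K)\delta}$.

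For the autoregressive parameters we have the following analogue.

**Proposition 4.2.** *In the setting of Theorem 3.3, let the $\hat\xi_t$ be nonnegative with mean $1$, and let $\hat z_t$ be the process they generate. Let $\theta^*_t=(\phi,\mu)$ for all $t$. For a dual policy $\pi$, put*

$$
\varepsilon=\hat\vartheta(\theta^*)-\hat D(\pi,\theta^*),\qquad g=\mathbb E\sum_t(G_t^\top\pi_t)\nabla_\theta\hat z_t(\theta^*).
$$

*Then $|g-\nabla\vartheta(\theta^*)|^2\le C(\varepsilon+\eta)\ln T$, where $C$ depends only on the quantities listed in Theorem 3.3.*

### 4.2. Primal SDDP

Let $\mathfrak Q_t$ be the current convex polyhedral approximations of the cost-to-go functions, with $\mathfrak Q_{T+1}=0$. Set

$$
q_t(x,z)=\min_{x'\in X_t}\{f_t(x,x',z)+\mathfrak Q_{t+1}(x')\}.\tag{4.4}
$$

We use only two properties of the approximations, for $t\ge2$ and $x,x'\in X_{t-1}$:

$$
\mathfrak Q_t(x)\le\mathbb E\,q_t(x,\hat\xi_t),\qquad|\mathfrak Q_t(x)-\mathfrak Q_t(x')|\le\Omega .\tag{4.5}
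$$

They hold for suitable constant initial approximations. Backward passes preserve them, because cuts have slopes $-B_t^\top\pi$ with $\pi\in\Pi_t$, and adding cuts only increases the $q_t$.

A forward pass solves (4.4) at $(x_{t-1},\hat\xi_t)$. It returns a minimizer $x_t$ and a multiplier $\pi_t$ with $G_t^\top\pi_t\in\partial_zq_t(x_{t-1},\hat\xi_t)$. Any adapted choice is allowed. The gap is the expected cost of this policy minus the lower bound:

$$
\varepsilon=\mathbb E\sum_tf_t(x_{t-1},x_t,\hat\xi_t)-\mathbb E\,q_1(x_0,\hat\xi_1).
$$

**Remark 4.1.** These are the multipliers proposed in [4, Remark 2.1]. They need not be dual optimal even when $\varepsilon=0$. For instance, consider

$$
\min_{x\in[0,2]}\Big\{x/2+\max_{\pi\in[0,1]}\pi(1-x)\Big\}.
$$

At the solution $x=1$, every $\pi\in[0,1]$ is a second stage multiplier, but only $\pi=1/2$ solves the dual. Hence the next result does not follow from Theorem 4.1.

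**Theorem 4.3.** *Under (A1) and (4.5), the multipliers of Primal SDDP satisfy*

$$
\frac1T\sum_{t=1}^T|g_t-\nabla_{\theta_t}\vartheta(0)|^2\le\big(4+\sqrt2\,\lceil\log_2K\rceil\big)^2\Lambda(K)\,\delta .
$$

We do not know whether the additional logarithmic factors are necessary. Both theorems concern the means of the multipliers in the directions moved by the noise. They make no claim about individual scenarios.

## 5. Appendix

We begin with two facts from the score function method [7]. Let $\mathbb E^\theta$ denote expectation when $z=(z_1,\dots,z_T)$ has parameter $\theta$. Translations of a $W^{1,1}$ function are differentiable in $L^1$. So under (A1), for bounded measurable $\psi$,

$$
\mathbb E^{\theta+v}\psi(z)=\mathbb E^\theta\psi(z)+\sum_s\mathbb E^\theta[\psi(z)S_s^\top]v_s+o(|v|).\tag{5.1}
$$

The vector $(S_1,\dots,S_T)$ is centered, with covariance at most $\mathcal I\cdot\mathrm{Id}$. By the Cauchy–Schwarz inequality, every square integrable scalar $U$ satisfies

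$$
\sum_s|\mathbb E[US_s]|^2\le\mathcal I\operatorname{Var}U .\tag{5.2}
$$

**Proof of Lemma 2.1.** (i) We have $\nabla H(w)=\int\nabla h(y)\,p_t(y-w)\,dy$, and

$$
\|p_t(\cdot-w)-p_t(\cdot-w')\|_1\le\mathbb E|S_t^\top(w-w')|\le\sqrt{\mathcal I}\,|w-w'|.
$$

This gives the first claim. The second follows from (5.1) and (5.2).

(ii) For every $v$,

$$
g^\top v\le f(\theta+v)-f(\theta)\le a+b+\nabla F(\theta)^\top v+\Lambda|v|^2/2 .
$$

Optimizing over $v$ gives the claim. $\square$

**Proof of Lemma 2.2.** Let $|v|=1$, $a_t=|v_t|^2$ and $a_{st}=a_s+\dots+a_t$. Terms with $a_s=0$ may be omitted. Since $a_{st}\le\sum_{k=s}^{t-1}(a_k+a_{k+1})$, the hypothesis gives

$$
\sum_{s<t}a_{st}\|H_{ts}\|_F^2\le\beta^2\sum_{k<T}(a_k+a_{k+1})\le2\beta^2 .
$$

Next, $a_t/a_{st}\le\ln(a_{st}/a_{s,t-1})$. Summing over $t$, and then using the entropy bound, we get

$$
\sum_{s<t}\frac{a_sa_t}{a_{st}}\le\sum_sa_s\ln\frac1{a_s}\le\ln T .
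$$

Apply the Cauchy–Schwarz inequality to $\sum_{s<t}\|H_{ts}\|_F\sqrt{a_sa_t}$. $\square$

**Proof of Theorem 3.1.** A terminal cost affects none of the properties listed after (2.4), so it requires no separate treatment.

*Step 1: an upper expansion.* Fix $\theta$, a stage $\tau$ and a state $\bar x_{\tau-1}=x$. Choose measurable minimizers in (2.4), for all states and all values of $z$. They define a policy $\bar x_t(z_\tau,\dots,z_t)$ whose total cost is

$$
\mathcal Q_\tau(x,\theta)+\sum_{t\ge\tau}\big[Q_t(\bar x_{t-1},z_t,\theta)-\mathcal Q_t(\bar x_{t-1},\theta)\big].
$$

Let $\psi_t(y)=\mathbb E\,\nabla_zQ_t(y,\xi_t+\theta_t,\theta)$, so that $|\psi_t|\le L$. Use the same functions $\bar x_t$ when the parameter is $\theta+v$. Conditioning on the past and applying Lemma 2.1(i), we obtain

$$
\mathcal Q_\tau(x,\theta+v)\le\mathcal Q_\tau(x,\theta)+\sum_{t\ge\tau}v_t^\top\mathbb E^{\theta+v}\psi_t(\bar x_{t-1})+\tfrac12L\sqrt{\mathcal I}\,|v|^2 .
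$$

Put $H_{ts}=\mathbb E^\theta[\psi_t(\bar x_{t-1})S_s^\top]$ for $\tau\le s<t$. By (5.1),

$$
\begin{aligned}
\mathcal Q_\tau(x,\theta+v)\le{}&\mathcal Q_\tau(x,\theta)+\sum_{t\ge\tau}v_t^\top\mathbb E^\theta\psi_t(\bar x_{t-1})\\
&+\sum_{\tau\le s<t}v_t^\top H_{ts}v_s+\tfrac12L\sqrt{\mathcal I}\,|v|^2+o(|v|^2).
\end{aligned}\tag{5.3}
$$

A convex function touched from above by a differentiable function is differentiable at the point of contact, as in [1]. Hence

$$
\nabla_{\theta_t}\mathcal Q_\tau(x,\theta)=\mathbb E^\theta\psi_t(\bar x_{t-1}),\qquad t\ge\tau.\tag{5.4}
$$

*Step 2: the quadratic term.* For $\tau\le k<T$, let $U_k=\nabla_\theta\mathcal Q_{k+1}(\bar x_k,\theta)$. By (5.4) applied from stage $k+1$, its block $t>k$ is $U_{k,t}=\mathbb E_k\psi_t(\bar x_{t-1})$. Therefore $H_{ts}=\mathbb E[U_{k,t}S_s^\top]$ whenever $s\le k<t$. Applying (5.2) to each coordinate of $U_k$ gives

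$$
\sum_{s\le k<t}\|H_{ts}\|_F^2\le\mathcal I\,\mathbb E|U_k-\mathbb EU_k|^2 .
$$

Suppose that $\mathbb E|U_k-\mathbb EU_k|^2\le V$ for all $k$ and all $\theta$. By Lemma 2.2, the quadratic terms in (5.3) are at most $\lambda|v|^2/2$, where

$$
\lambda=L\sqrt{\mathcal I}+\sqrt{8\,\mathcal I\,V\ln T}.\tag{5.5}
$$

Along any line, the continuous function $\mathcal Q_\tau(x,\cdot)-\lambda|\cdot|^2/2$ then has a nonpositive upper symmetric second derivative at every point. It is therefore concave. Since $\mathcal Q_\tau(x,\cdot)$ is convex, it is $\lambda$-smooth.

*Step 3: closing the estimate.* We can always take $V=TL^2$. So the least $\Lambda^*$ for which all the $\mathcal Q_\tau(x,\cdot)$ are $\Lambda^*$-smooth is finite. By (2.5) and Lemma 2.1(ii),

$$
|\nabla_\theta\mathcal Q_{k+1}(y,\theta)-\nabla_\theta\mathcal Q_{k+1}(y',\theta)|^2\le4\Lambda^*\Omega,\qquad y,y'\in X_k.\tag{5.6}
$$

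The variance of $U_k$ is half its mean square distance to an independent copy. Hence we may take $V=2\Lambda^*\Omega$, and (5.5) gives

$$
\Lambda^*\le L\sqrt{\mathcal I}+4\sqrt{\Lambda^*\mathcal I\,\Omega\ln T}\le L\sqrt{\mathcal I}+\tfrac12\Lambda^*+8\,\mathcal I\,\Omega\ln T .
$$

Thus $\Lambda^*\le\Lambda(T)$. $\square$

**Proof of Theorem 3.2.**

*Step 1: the instance.* Let $n=\lfloor\log_2T\rfloor-1$, $M=\operatorname{diag}(1-2^{-j})_{j=1}^n$ and $u=(2^{-j/2})_{j=1}^n$. Then $|u|\le1$. The matrix $P=\sum_{k\ge0}M^kuu^\top M^k$ has entries

$$
0\le P_{ij}=\frac{2^{-(i+j)/2}}{1-(1-2^{-i})(1-2^{-j})}\le2^{-|i-j|/2}.
$$

Its row sums, and hence its operator norm, are at most $6$.

Let $R=C_0\sqrt n$, with an absolute constant $C_0$ chosen below. Let $X$ be a symmetric polytope lying between the centered balls of radii $R$ and $2R$ in $\mathbb R^n$. Take $X_t=X$, $\Pi_t=X\times[-1,1]$ and

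$$
f_t(x,x',z)=\max_{y\in X}y^\top(Mx+uz-x')+|u^\top x+z| .
$$

Then $L\le2R+1$ and $\Omega\le8R^2+4R$, so both are $O(n)$. By symmetry $\vartheta$ is even, and $\nabla\vartheta(0)=0$.

*Step 2: the uncontrolled system.* Let $z_t=\xi_t+h$ with $h\in\{0,1/T\}$. Define

$$
a_0=0,\quad a_t=Ma_{t-1}+uz_t,\quad\zeta_t=u^\top a_{t-1}+z_t,\quad J(h)=\sum_t\mathbb E|\zeta_t| .
$$

The variable $\zeta_t$ is normal. Its variance lies in $[1,7]$ and does not depend on $h$. Its mean is

$$
h\Big(1+\sum_{j=1}^n\big[1-(1-2^{-j})^{t-1}\big]\Big).
$$

This is at most $(n+1)h\le1$. It is at least $nh/2$ when $t>2^n$, that is, for at least half of the stages.

For a centered normal $N$ with variance in $[1,7]$, the function $m\mapsto\mathbb E|m+N|$ is even. On $[-1,1]$ its second derivative is bounded below by a positive absolute constant. Therefore

$$
J(1/T)-J(0)\ge c_1n^2/T\tag{5.7}
$$

with $c_1>0$ absolute.

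The vector $a_t$ is normal, with mean of norm at most $1$ and covariance at most $P$. Hence $R_t:=6|a_t|+1$ is stochastically dominated by $7+15|N_n|$, where $N_n$ is standard normal in $\mathbb R^n$. We have $\mathbb Ee^{|N_n|^2/4}=2^{n/2}$ and $T<2^{n+2}$. So we can choose $C_0$ such that

$$
\mathbb E\big[R_t^2\,\mathbf 1\{R_t>R\}\big]\le T^{-8}.\tag{5.8}
$$

*Step 3: a primal policy for $h=0$.* Take $x_t=a_t\mathbf 1\{R_t\le R\}\in X$. By (5.8), $\mathbb E|x_t-a_t|\le T^{-4}$. It follows that

$$
\vartheta(0)\le J(0)+(4R+1)T^{-3}.\tag{5.9}
$$

*Step 4: a dual policy for $h=1/T$.* Put $\lambda_t=\operatorname{sign}\zeta_t$ and

$$
y_t=\sum_{k=0}^{T-t-1}M^ku\ \mathbb E_t\lambda_{t+1+k}.
$$

Then $y_T=0$ and $y_t=\mathbb E_t[My_{t+1}+u\lambda_{t+1}]$. Consequently

$$
\mathbb E\sum_t\big[y_t^\top(Mx_{t-1}+uz_t-x_t)+\lambda_t(u^\top x_{t-1}+z_t)\big]\tag{5.10}
$$

has the same value for every square integrable adapted $x$ with $x_0=0$. Taking $x=a$ shows that this value is $J(h)$.

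Given the first $t$ noises, $\zeta_{t+1+k}$ is normal with variance at least $1$. Its conditional mean is within $(n+1)h$ of $u^\top M^ka_t$. Thus

$$
|\mathbb E_t\lambda_{t+1+k}|\le|u^\top M^ka_t|+(n+1)h .
$$

The map $(\alpha_k)\mapsto\sum_kM^ku\,\alpha_k$ and its adjoint have norm at most $\sqrt6$. For large $T$ we deduce

$$
|y_t|\le6|a_t|+\sqrt{6T}\,(n+1)h\le R_t .
$$

Hence $\pi_t=(y_t\mathbf 1\{R_t\le R\},\lambda_t)$ is a dual policy. For $x_t\in X$, the Cauchy–Schwarz inequality and (5.8) show that the truncation changes (5.10) by at most $(4R+2)T^{-3}$. So

$$
D(\pi,\theta)\ge J(1/T)-(4R+2)T^{-3}.
$$

Combine this with (5.7) and (5.9), noting that $|\theta|^2=1/T$. For large $T$ we obtain $D(\pi,\theta)-\vartheta(0)\ge\frac12c_1n^2|\theta|^2$. Finally, divide $\Pi_t$ and $\pi_t$ by a sufficiently large absolute multiple of $n$. This divides all costs by the same number, makes $L,\Omega\le1$, and proves the theorem. $\square$

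**Proof of Theorem 3.3.** Throughout, $C$ denotes constants of the stated kind. Let $w(z)=1+z$ and $\bar\phi=\phi+\bar r<1$, and let all parameters lie in $\Theta_{\bar r}$. The state now includes $z$:

$$
Q_t(x,z,\theta)=\min_{x'\in X_t}\{f_t(x,x',z)+\mathcal Q_{t+1}(x',z,\theta)\},\quad
\mathcal Q_t(x,z,\theta)=\mathbb E\,Q_t\big(x,\xi_t(\phi_tz+\mu_t),\theta\big).
$$

Both functions are $L/(1-\bar\phi)$-Lipschitz in $z$. In place of (2.5) we therefore have

$$
|\mathcal Q_t(x,z,\theta)-\mathcal Q_t(x',z',\theta)|\le C\big(w(z)+w(z')\big).\tag{5.11}
$$

Start the process from $z_{\tau-1}=z$. We have $\|z_t\|_2\le\sqrt{1+\sigma^2}\,(\bar\phi\|z_{t-1}\|_2+C)$, so (A2) gives

$$
\mathbb E\,w(z_t)^2\le Cw(z)^2 .\tag{5.12}
$$

*Step 1: a substitute for convexity.* The variable $z_t$ is affine in each block $\theta_s$, and

$$
\nabla_{\theta_s}z_t=\xi_s\,(z_{s-1},1)\prod_{i=s+1}^t\xi_i\phi_i,\qquad \tau\le s\le t.\tag{5.13}
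$$

For $s<s'\le t$, its mixed derivatives in $\theta_s,\theta_{s'}$ are nonnegative, with expectation at most $Cw(z)\bar\phi^{\,t-s}$. Summing over $t$ gives

$$
\sum_t\mathbb E|v^\top\nabla^2_\theta z_t\,v|\le Cw(z)\sum_{s<s'}\bar\phi^{\,s'-s}|v_s||v_{s'}|\le Cw(z)|v|^2 .\tag{5.14}
$$

Average the optimal policies for $\theta+v$ and $\theta-v$, viewed as functions of the noises, and use the result at $\theta$. Convexity of $f_t$ and (5.14) give

$$
2\mathcal Q_\tau(x,z,\theta)\le\mathcal Q_\tau(x,z,\theta+v)+\mathcal Q_\tau(x,z,\theta-v)+Cw(z)|v|^2 .
$$

By continuity, $\mathcal Q_\tau(x,z,\cdot)+Cw(z)|\cdot|^2$ is convex.

*Step 2: the upper expansion.* Let $h$ be $C$-Lipschitz. The derivative of $a\mapsto\mathbb Eh(a\xi_t)$ is

$$
\mathbb E[\xi_th'(a\xi_t)]=\int h'(e^y)\,\nu(y-\ln a)\,dy,
$$

where $\nu$ is a fixed normal density. The second derivative is therefore at most $C/a$ in absolute value.

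We apply this at $a_t=\phi_tz_{t-1}+\mu_t\ge w(z_{t-1})/C$. A change $v_t$ of $\theta_t$ moves $a_t$ by at most $w(z_{t-1})|v_t|$. So the conditional expansion in Step 1 of the proof of Theorem 3.1 holds with $|\psi_t|\le Cw(z_{t-1})$ and remainder at most $Cw(z_{t-1})|v_t|^2$.

Let $\varsigma^2=\operatorname{Var}\ln\xi_s$ and $N_s=(\ln\xi_s-\mathbb E\ln\xi_s)/\varsigma$. The likelihood ratio of $\theta+v$ to $\theta$ is

$$
\exp\sum_s(\alpha_sN_s-\alpha_s^2/2),\qquad \alpha_s=\varsigma^{-1}\ln\big(1+v_s^\top(z_{s-1},1)/a_s\big).
$$

The first two derivatives of $\alpha_s$ in $v$ are uniformly bounded, so this ratio is differentiable in $L^2$ at $v=0$. Thus (5.1) holds for square integrable $\psi$, with $S_s=(z_{s-1},1)N_s/(\varsigma a_s)$. These scores are martingale differences with covariance at most $C\cdot\mathrm{Id}$, so (5.2) holds with $\mathcal I=C$.

By (5.12) and Step 1, the first two steps of the proof of Theorem 3.1 now apply on each $\Theta_r$. They show that $\mathcal Q_\tau(x,z,\cdot)$ is smooth on $\Theta_r$ with constant

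$$
Cw(z)+C\sqrt{\ln T}\ \sup_{k,\ \theta\in\Theta_r}\big(\mathbb E|U_k-\mathbb EU_k|^2\big)^{1/2},\qquad U_k=\nabla_\theta\mathcal Q_{k+1}(\bar x_k,z_k,\theta).\tag{5.15}
$$

*Step 3: closing the estimate locally.* Let $\Gamma(r)$ be the least number such that every $\mathcal Q_t(x,z,\cdot)$ is $\Gamma(r)w(z)$-smooth on $\Theta_r$. Since $\mathbb E|U_k|^2\le CTw(z)^2$, we have $\Gamma(\bar r)<\infty$.

Let $\theta\in\Theta_r$ and $r+\rho\le\bar r$ with $\rho>0$. The Euclidean ball of radius $\rho$ about $\theta$ lies in $\Theta_{r+\rho}$. Taylor's formula on this ball and (5.11) give

$$
|\nabla_\theta\mathcal Q_t(x,z,\theta)-\nabla_\theta\mathcal Q_t(x',z',\theta)|\le C\big(w(z)+w(z')\big)\big(1/\rho+\rho\,\Gamma(r+\rho)\big).
$$

Insert this and (5.12) into (5.15). As $\rho<1$, we obtain a constant $C_1$ such that

$$
\Gamma(r)\le C_1\sqrt{\ln T}\,\big(1/\rho+\rho\,\Gamma(r+\rho)\big).
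$$

Take $\rho_0=\min\{\bar r/4,\ (4C_1\sqrt{\ln T})^{-1}\}$, $r_0=\bar r/2$ and $r_{j+1}=r_j+2^{-j}\rho_0\le\bar r$. Then

$$
\Gamma(r_j)\le2^jC_1\sqrt{\ln T}/\rho_0+\Gamma(r_{j+1})/4 .
$$

Iterating yields $\Gamma(\bar r/2)\le2C_1\sqrt{\ln T}/\rho_0\le C\ln T$. $\square$

**Proof of Theorem 4.1.** Split the stages into $m=\lceil T/K\rceil$ consecutive windows of length at most $K$. By (4.2),

$$
(m-1)\Omega\le\delta T .\tag{5.16}
$$

For each window, fix an initial state and consider problem (2.2) on that window alone. Let $F(\theta)$ be the sum of these optimal values. The windows involve disjoint blocks of $\theta$, so $F$ is $\Lambda(K)$-smooth by Theorem 3.1.

By (2.5), the cost-to-go after a window is within $\Omega$ of its value at the fixed initial state of the next window. Backward induction gives $|\vartheta-F|\le(m-1)\Omega\le\delta T$.

The function $\hat D(\pi,\cdot)$ is affine with slope $g$. By (2.3) and (4.1), it is at most $F+\eta+\delta T$ everywhere, and at $0$ it is at least $F(0)-\varepsilon-\eta-\delta T$. Apply Lemma 2.1(ii) to this function and to $\vartheta$:

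$$
|g-\nabla F(0)|^2\le6\Lambda(K)\delta T,\qquad|\nabla\vartheta(0)-\nabla F(0)|^2\le4\Lambda(K)\delta T .
$$

Since $(\sqrt6+2)^2<20$, this proves (4.3).

For the converse, take the problem, the policy and the point $\theta$ of Theorem 3.2, with $\eta=0$. Then

$$
|g||\theta|\ge g^\top\theta=D(\pi,\theta)-D(\pi,0)\ge\varepsilon+c|\theta|^2\ln T .\tag{5.17}
$$

Hence $|g|^2\ge4c\,\varepsilon\ln T$, so the left side of (4.3) is at least $4c\,\delta\ln T$.

It remains to compare $\delta$ with $T$. Since $|g|\le\sqrt T$ and $|\theta|=T^{-1/2}$, inequality (5.17) gives $\varepsilon\le1$. It also gives $|g|\ge cT^{-1/2}\ln T$, while Lemma 2.1(ii) gives $\varepsilon\ge|g|^2/(2\Lambda(T))$. Thus $T^{-2}\le\delta\le T^{-1}$ for large $T$, and the claim follows with $c'=2c$. $\square$

**Proof of Proposition 4.2.** The functions $Q_t$ are $L/(1-\bar\phi)$-Lipschitz in $z$, and $\mathbb E\hat z_t\le C$. So backward induction gives $|\hat\vartheta-\vartheta|\le C\eta$ on $\Theta_{\bar r}$.

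Estimate (5.14) uses only independence, nonnegativity and unit means of the noises. It therefore holds for $\hat z$, and

$$
\hat D(\pi,\theta^*+v)\ge\hat D(\pi,\theta^*)+g^\top v-C|v|^2 .
$$

Put $e=g-\nabla\vartheta(\theta^*)$. Weak duality and Theorem 3.3 give

$$
e^\top v\le\varepsilon+C\eta+C|v|^2\ln T\qquad\text{whenever }\theta^*+v\in\Theta_{\bar r/2}.
$$

Each block of $g$ is bounded by $C$, by (5.13). So is each block of $\nabla\vartheta(\theta^*)$, by (5.4) and (5.12). Hence $v=e/(C'\ln T)$ is admissible for a large enough constant $C'$, and this choice gives the claim. $\square$

**Proof of Theorem 4.3.** We omit the argument $\theta=0$ and write $\Lambda=\Lambda(K)$. Couple $\xi_t$ and $\hat\xi_t$ optimally, independently over $t$, and let $\mathbb E_t$ condition on the first $t$ pairs. Put $\eta_t=L\,\mathbb E|\xi_t-\hat\xi_t|$, and define

$$
\begin{aligned}
r_t&=\mathbb E_{t-1}q_t(x_{t-1},\hat\xi_t)-\mathfrak Q_t(x_{t-1})\ge0\qquad(t\ge2),\\
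\ell_t&=f_t(x_{t-1},x_t,\xi_t)+\mathcal Q_{t+1}(x_t)-Q_t(x_{t-1},\xi_t)\ge0 .
\end{aligned}
$$

By (4.5) and (4.1), the lower bound $\mathbb Eq_1(x_0,\hat\xi_1)$ is at most $\vartheta(0)+\eta$. Telescoping therefore gives

$$
\sum_t\mathbb Er_t=\varepsilon,\qquad
\sum_t\mathbb E\ell_t=\mathbb E\sum_tf_t(x_{t-1},x_t,\xi_t)-\vartheta(0)\le\varepsilon+2\eta=\delta T .\tag{5.18}
$$

Let $\chi_t(y)=\mathbb E\nabla_zq_t(y,\xi_t)$ and, as before, $\psi_t(y)=\mathbb E\nabla_zQ_t(y,\xi_t)$. We pass from $g$ to $\nabla\vartheta(0)$ in four steps.

*Step 1: removing the discretization.* The vector $\mathbb E_{t-1}[G_t^\top\pi_t]$ is a subgradient at $0$ of $w\mapsto\mathbb E_{t-1}q_t(x_{t-1},\hat\xi_t+w)$. Replacing $\hat\xi_t$ by $\xi_t$ changes this function by at most $\eta_t$ and makes it $L\sqrt{\mathcal I}$-smooth. Lemma 2.1(ii) and Jensen's inequality give

$$
\sum_t|g_t-\mathbb E\chi_t(x_{t-1})|^2\le4L\sqrt{\mathcal I}\,\eta\le\Lambda\delta T .\tag{5.19}
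$$

*Step 2: removing the cuts.* We bound a total variance by an oscillation, in the spirit of [11]. Let $Y_t=(Q_t-q_t)(x_{t-1},\xi_t)$. The function $Q_t-q_t$ takes values between the minimum and maximum of $\mathcal Q_{t+1}-\mathfrak Q_{t+1}$ on $X_t$. Hence $|Y_t-\mathbb EY_t|\le2\Omega$ and $Y_T=0$.

Write $e_t=(\mathcal Q_{t+1}-\mathfrak Q_{t+1})(x_t)$. Since $f_t$ and $q_t$ are $L$-Lipschitz in $z$,

$$
|Y_t-(e_t-\ell_t)|\le2L|\xi_t-\hat\xi_t|,\qquad|\mathbb E_tY_{t+1}-(e_t-r_{t+1})|\le\eta_{t+1}.
$$

By (5.18), the variables $\Delta_t=\mathbb E_tY_{t+1}-Y_t$ therefore satisfy

$$
\sum_{t<T}\mathbb E|\Delta_t|\le\delta T+\varepsilon+3\eta\le\tfrac52\delta T .
$$

The law of total variance gives

$$
\operatorname{Var}Y_{t+1}=\mathbb E\operatorname{Var}_tY_{t+1}+\operatorname{Var}(Y_t+\Delta_t)
\ge\mathbb E\operatorname{Var}_tY_{t+1}+\operatorname{Var}Y_t-4\Omega\,\mathbb E|\Delta_t| .
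$$

Summing over $t<T$, we obtain $\sum_{t=1}^T\mathbb E\operatorname{Var}_{t-1}Y_t\le10\,\Omega\delta T$. By Lemma 2.1(i), and because $16\ln K\ge10$,

$$
\sum_t|\mathbb E\chi_t(x_{t-1})-\mathbb E\psi_t(x_{t-1})|^2\le10\,\mathcal I\,\Omega\,\delta T\le\Lambda\delta T .\tag{5.20}
$$

*Step 3: decisions within a window.* For $a<t$, let $g^a_t=\mathbb E\nabla_{\theta_t}\mathcal Q_{a+1}(x_a,0)$. Then $g_t^{t-1}=\mathbb E\psi_t(x_{t-1})$.

Use the windows from the proof of Theorem 4.1. Let $(a_0,a_1]$ be one of them, and let $a_0\le a<b<a_1$. For $\theta$ supported on the stages in $(b,a_1]$, equations (2.4) give

$$
\mathbb E\mathcal Q_{a+1}(x_a,\theta)\le\mathbb E\sum_{a<s\le b}f_s(x_{s-1},x_s,\xi_s)+\mathbb E\mathcal Q_{b+1}(x_b,\theta).
$$

At $\theta=0$ the two sides differ by $\sum_{a<s\le b}\mathbb E\ell_s$. The left side is convex. The right side is $\Lambda$-smooth, by Theorem 3.1 with terminal cost $\mathcal Q_{a_1+1}(\cdot,0)$. By Lemma 2.1(ii),

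$$
\sum_{b<t\le a_1}|g_t^b-g_t^a|^2\le2\Lambda\sum_{a<s\le b}\mathbb E\ell_s .\tag{5.21}
$$

We now use the dyadic decomposition of Rademacher and Menshov. Let $a(t)$ be the left endpoint of the window containing $t$. The interval $(a(t),t-1]$ is a disjoint union of intervals $(a(t)+i2^j,\,a(t)+(i+1)2^j]$, with at most one for each $j<\lceil\log_2K\rceil$. This splits $g_t^{t-1}-g_t^{a(t)}$ into increments $g_t^b-g_t^a$.

For fixed $j$, distinct intervals are disjoint. By (5.21) and (5.18), the squared increments of level $j$ therefore sum over $t$ to at most $2\Lambda\delta T$. The triangle inequality over $j$ gives

$$
\Big(\sum_t|g_t^{t-1}-g_t^{a(t)}|^2\Big)^{1/2}\le\lceil\log_2K\rceil\sqrt{2\Lambda\delta T}.\tag{5.22}
$$

*Step 4: decisions before a window.* For $t\in(a_0,a_1]$, formula (5.4) gives

$$
\nabla_{\theta_t}\vartheta(0)=\mathbb E\nabla_{\theta_t}\mathcal Q_{a_0+1}(\bar x_{a_0},0),
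$$

where $\bar x$ is the optimal policy. The vector $g_t^{a_0}$ is the same expression with $x_{a_0}$ in place of $\bar x_{a_0}$. By (5.6), applied to the problem on this window with the above terminal cost, the squared differences sum over the window to at most $4\Lambda\Omega$. They vanish on the first window. By (5.16),

$$
\sum_t|g_t^{a(t)}-\nabla_{\theta_t}\vartheta(0)|^2\le4\Lambda\delta T .\tag{5.23}
$$

Combining (5.19), (5.20), (5.22) and (5.23) by the triangle inequality, we obtain

$$
|g-\nabla\vartheta(0)|\le\big(4+\sqrt2\,\lceil\log_2K\rceil\big)\sqrt{\Lambda\delta T}.
$$

Squaring and dividing by $T$ proves the theorem. $\square$
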